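# The Minimax Regret of Stochastic Semi-Bandits on Every Matroid, and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret of combinatorial semi-bandits is usually stated in terms of the number of arms $m$ and the action size $k$. These two numbers do not determine how hard a given action set is. We define a concave program $\Psi_T(\mathcal A)$ over the convex hull of the action set $\mathcal A$. We prove that, for every action set and every horizon $T$, the minimax regret lies between $\Omega(\Psi_T(\mathcal A)/\gamma^2)$ and $4\Psi_T(\mathcal A)$, where $\gamma$ is a correlation gap of $\mathcal A$. This determines the minimax regret up to a universal constant for every matroid and for the matchings of every graph. With signed rewards, it does so for every intersection of a bounded number of matroids. In particular, each matroid bandit is as hard as an explicit direct sum of top-$k$ bandits. A MOSS-type algorithm attains regret $O(\Psi_T(\mathcal A))$ with $2T+m$ calls to a linear optimization oracle. On matroids, independent, correlated and adversarial rewards all have the same minimax regret up to constants.

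## 1 Introduction

In the stochastic multi-armed bandit (MAB), a player repeatedly pulls one of $m$ arms and competes with the arm of largest mean. The worst-case difficulty of this game is known up to a constant. The MOSS algorithm (Audibert and Bubeck 2009) has regret $O(\sqrt{mT})$, which matches the lower bound of Auer et al. (2002).

In the combinatorial MAB (CMAB) with semi-bandit feedback, the player pulls a feasible set of arms, observes each of them, and earns their sum. The feasible sets may be slates of advertisements, spanning trees of a network, or matchings of users to channels. If they have size at most $k$, regret $O(\sqrt{kmT})$ is achievable, and some action sets require it (Audibert, Bubeck, and Lugosi 2014).

Ye et al. (2025) asked for a MOSS-like algorithm that is both cheap and minimax optimal for CMAB. For the top-$k$ problem, their CMOSS algorithm has regret $O((\log k)\sqrt{kmT})$ when $k\le m/2$, and $O((m-k)\sqrt{T\log k\log(m-k)})$ when $k>m/2$. The optimal rates in these two regimes are $\sqrt{kmT}$ and $(m-k)\sqrt{T\log(m/(m-k))}$ (Zimmert, Luo, and Wei 2019).

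Thus $\sqrt{kmT}$ can be the wrong answer even for the most symmetric action set. A general action set mixes the two regimes. In a spanning tree problem, edges in dense parts of the graph are rarely selected, while edges on long cycles are rarely omitted. We therefore ask for the minimax regret of a *given* action set, and for an efficient algorithm that attains it.

### 1.1 Our results

For $x\in[0,1]$, define
$$
\psi_T(x)=\min\Big\{xT,\ \sqrt{xT},\ (1-x)T,\ (1-x)\sqrt{T\ln\tfrac{e}{1-x}}\Big\},
\qquad
\Psi_T(\mathcal A)=\max_{x\in\operatorname{conv}\mathcal A}\ \sum_{i=1}^m\psi_T(x_i),
$$
with $\psi_T(1)=0$. We prove that the minimax regret $R_T^*(\mathcal A)$ satisfies
$$
\frac{\Psi_T(\mathcal A)}{3360\,\gamma(\mathcal A)^2}\ \le\ R_T^*(\mathcal A)\ \le\ 4\,\Psi_T(\mathcal A)
$$
for all $\mathcal A$ and all $T\ge1$. The correlation gap $\gamma(\mathcal A)$ is defined in Section 2, and is at most $2$ for matroids. Our algorithm, CalMOSS, achieves $O(\Psi_T(\mathcal A))$ using only a linear optimization oracle. Table 1 lists the consequences.

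**Table 1.** Minimax regret up to constants, at every horizon. The pairs $(k_j,m_j)$ are the ranks and sizes of the blocks in the principal partition of the matroid. In the matching row, $x$ ranges over the matching polytope of the graph after the edges of one maximal matching are deleted. In the last row, the constants depend on $p$.

| Action set | Rewards | Minimax regret |
|---|---|---|
| Top-$k$ (previously known rates) | $[0,1]$ | $m\,\psi_T(k/m)$ |
| Any matroid | $[0,1]$ | $\sum_j m_j\,\psi_T(k_j/m_j)$ |
| Matchings of any simple graph | $[0,1]$ | $\max_x\sum_e\min\{x_eT,\sqrt{x_eT}\}$ |
| Any $p$-system | $[-1,1]$ | $\max_{x\in\operatorname{conv}\mathcal A}\sum_i\min\{x_iT,\sqrt{x_iT}\}$ |

The analysis has three ingredients.

1. **Arm-by-arm calibration.** CMOSS uses one confidence parameter for all arms. We compute one for each arm, using two greedy passes that need no reward data. The passes also assign prices to the arms so that no action is expensive.
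2. **The same prices give the hard instance.** Because no action is expensive, no algorithm can sample many arms far beyond their calibrated counts. We plant rare good arms, or rare bad arms, with gaps too small to detect.
3. **Correlation gap.** Planting arms independently reduces the information argument to one arm at a time. The planted arms need not form a feasible set. The correlation gap guarantees that one feasible action exploits a $1/\gamma$ fraction of their weight.

### 1.2 Related work

**Stochastic CMAB.** Kveton et al. (2015) proved an $O(\sqrt{kmT\log T})$ bound for combinatorial UCB, and an $\Omega(\sqrt{kmT})$ bound on a particular action set. Kveton et al. (2014) introduced matroid bandits. Perrault, Perchet, and Valko (2019) developed efficient algorithms for them that use sharper confidence regions. Wagenmaker, Katz-Samuels, and Jamieson (2021) gave geometry-dependent guarantees through Gaussian width, with logarithmic factors. Our index has the form used by MOSS and CMOSS. Our single-arm underestimation lemma is the standard peeling argument (Lattimore and Szepesvári 2020, Chapter 9).

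**Adversarial CMAB.** The closest earlier result is the HYBRID bound of Zimmert, Luo, and Wei (2019). It depends on the action set, and it already treats arms inside and outside a reference action differently. The shape of $\psi_T$ is inspired by it. Their bound is shown to be optimal for top-$k$ sets and the hypercube. More recently, Chen and Honda (2026) obtained $O(\sqrt{kmT})$ regret on matroids in polynomial time. To our knowledge, no earlier work gives matching bounds for each matroid.

**Correlation gaps.** The notion is due to Agrawal et al. (2010). Yan (2011) bounded it for matroids and $p$-systems in the context of mechanism design. We use it to prove regret lower bounds.

## 2 Preliminaries

There are $m$ base arms and a known action set $\mathcal A\subseteq2^{[m]}$ with $|\mathcal A|\ge2$. We identify sets with their indicator vectors. The reward vectors $X^{(1)},X^{(2)},\dots\in[-1,1]^m$ are i.i.d. with mean $\mu$, and their coordinates may be correlated. In round $t$, the player chooses $A_t\in\mathcal A$ and observes $X_i^{(t)}$ for $i\in A_t$. With $A^*$ an optimal action, the regret is
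$$
\mathbb E[R(T)]=\mathbb E\sum_{t=1}^T\langle A^*-A_t,\mu\rangle .
$$
The minimax regret is denoted by $R_T^*(\mathcal A)$. We write $R_T^{\rm ind}(\mathcal A)$ when the arms are required to be independent. We write $R_T^{\rm adv}(\mathcal A)$ when an oblivious adversary chooses the rewards and the benchmark is the best action in hindsight. Thus $R_T^{\rm ind}\le R_T^*\le R_T^{\rm adv}$.

If all actions have the same size, the map $X\mapsto(1+X)/2$ shows that restricting rewards to $[0,1]$ exactly halves these quantities.

For $x\in[0,1]^m$, let $S(x)$ contain each arm $i$ independently with probability $x_i$. The *correlation gap* $\operatorname{gap}(\mathcal F)$ of a family $\mathcal F$ is the least $\gamma\ge1$ such that
$$
\mathbb E\max_{F\in\mathcal F}\sum_{i\in F\cap S(x)}a_i\ \ge\ \frac1\gamma\sum_i a_ix_i
\qquad\text{for all }x\in\operatorname{conv}\mathcal F,\ a\in\mathbb R_{\ge0}^m. \tag{1}
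$$
For a reference action $A_0\in\mathcal A$, put
$$
\mathcal A^+=\{A\setminus A_0:A\in\mathcal A\},\qquad \mathcal A^-=\{A_0\setminus A:A\in\mathcal A\}.
$$
We define $\gamma(\mathcal A)=\min_{A_0}\max\{\operatorname{gap}(\mathcal A^+),\operatorname{gap}(\mathcal A^-)\}$.

**Notations.** Let $D=\max_{A,B\in\mathcal A}|A\triangle B|\ge1$ and $\ln^+z=\max\{0,\ln z\}$. We write $\asymp$ for equality up to universal constant factors. Define
$$
\ell(x)=\min\{xT,\sqrt{xT}\},\qquad
\varphi(y)=\min\Big\{T,\sqrt{T(1+\ln^+(1/y))}\Big\},\qquad h(y)=y\varphi(y),
$$
with $h(0)=0$. Then $\psi_T(x)=\min\{\ell(x),h(1-x)\}$. The functions $\ell$ and $h$ are nondecreasing, are concave on $[0,1]$, vanish at $0$, and equal $\sqrt T$ at $1$. The function $\varphi$ is nonincreasing and at least $\sqrt T$. Since $1+\ln a\le a$,
$$
\varphi(y/a)\le\sqrt a\,\varphi(y)\qquad(a\ge1). \tag{2}
$$

## 3 CalMOSS and Its Regret Analysis

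Section 3.1 presents the algorithm, and Section 3.2 bounds its regret. Section 3.3 gives the lower bound, and Section 3.4 treats adversarial rewards. Deferred proofs are in Appendix A.

### 3.1 The CalMOSS algorithm

The subroutine $\mathrm{Spread}(\mathcal F,g,N)$ is a greedy packing of Frank–Wolfe type. It takes a nonincreasing sequence $g(1),g(2),\dots\ge0$ and starts with counters $c_i=0$. It then repeats the following step $N$ times: choose $F\in\mathcal F$ maximizing $\sum_{i\in F}g(c_i+1)$, and increment $c_i$ for every $i\in F$. It returns $c$.

> **Algorithm 1: Calibrated MOSS (CalMOSS)**
>
> **Input:** horizon $T$, a linear optimization oracle for $\mathcal A$, any $A_0\in\mathcal A$.
>
> 1. $u\leftarrow\mathrm{Spread}(\mathcal A^+,\ j\mapsto j^{-1/2},\ T)$.
> 2. $w\leftarrow\mathrm{Spread}(\mathcal A^-,\ j\mapsto\varphi(j/m),\ m)$.
> 3. For $i\notin A_0$, set $n_i\leftarrow u_i+1$.
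> 4. For $i\in A_0$, set $\bar y_i\leftarrow(w_i+1)/m$ and $n_i\leftarrow T/\bar y_i^2$.
> 5. For $t=1,\dots,T$:
>    - Let $T_i$ and $\hat\mu_i$ be the number and the mean of the observations of arm $i$.
>    - Set $\bar\mu_i\leftarrow\min\{1,\ \hat\mu_i+2\sqrt{\ln^+(n_i/T_i)/T_i}\}$, with $\bar\mu_i=1$ if $T_i=0$.
>    - Play $A_t\in\arg\max_{A\in\mathcal A}\langle A,\bar\mu\rangle$.

Each step of Spread is one linear optimization over $\mathcal A$, with weights of either sign. The algorithm therefore makes $2T+m$ oracle calls. For matroid bases, each call is one run of the greedy algorithm.

**Theorem 1.** *For every action set, horizon and reward distribution, CalMOSS satisfies $\mathbb E[R(T)]\le142\,\Psi_T(\mathcal A)$.*

For top-$k$ sets, this gives the optimal rate in both regimes of CMOSS. Since $\Psi_{2T}\ge\sqrt2\,\Psi_T$, the doubling trick removes the need to know $T$ at a constant cost.

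### 3.2 Regret analysis

We first split $\Psi_T$ into the cost of adding arms to $A_0$ and the cost of removing them:
$$
\Psi^+=\max_{x\in\operatorname{conv}\mathcal A^+}\sum_i\ell(x_i),\qquad
\Psi^-=\max_{z\in\operatorname{conv}\mathcal A^-}\sum_ih(z_i).
$$

**Lemma 1.** *For every $A_0$, we have $\Psi_T\le\Psi^++\Psi^-$ and $\max\{\Psi^+,\Psi^-,D\sqrt T\}\le2\Psi_T$.*

Put $y_i=w_i/m$, $L^+=\sum_i\sqrt{u_i}$ and $L^-=\sum_ih(y_i)$. The next lemma drives both the upper and the lower bound.

**Lemma 2 (Calibration lemma).** *We have $u/T\in\operatorname{conv}\mathcal A^+$ and $y\in\operatorname{conv}\mathcal A^-$. Every $A\in\mathcal A$ satisfies*
$$
T\sum_{i\in A\setminus A_0}\frac1{\sqrt{u_i+1}}\le2L^+, \tag{3}
$$
$$
\sum_{i\in A_0\setminus A}\varphi(\bar y_i)\le2L^-. \tag{4}
$$
*Moreover, $L^+\le\Psi^+\le3L^+$ and $L^-\le\Psi^-\le6L^-$.*

**Lemma 3.** *Consider one arm with mean $\mu$ and parameter $n>0$. Let $U_s$ be its index after $s$ observations, and let $\zeta=\sup_s(\mu-U_s)^+$.*

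*(a) $\mathbb E\zeta\le8/\sqrt n$.*

*(b) If $n\ge1$, then $\sum_{s\ge0}\mathbb E(U_s-\mu-2/\sqrt n)^+\le9\sqrt n$. This sum is zero if $n=1$.*

*(c) If $n=T/y^2$ with $y>0$, then $\sum_{s<T}\mathbb E(U_s-\mu)^+\le11\varphi(y)$.*

*Proof of Theorem 1.* Each action is chosen before that round's rewards are drawn. Hence the successive observations of a single arm, extended by independent copies, are i.i.d. Lemma 3 therefore applies to each arm, even when the arms are correlated.

Let $\bar\mu_{i,t}$ be the index in round $t$. The choice of $A_t$ gives
$$
\langle A^*-A_t,\mu\rangle\le\sum_{i\in A^*}\zeta_i
+\sum_{i\in A_t\setminus A_0}(\bar\mu_{i,t}-\mu_i)^+
+\sum_{i\in(A_t\cap A_0)\setminus A^*}(\bar\mu_{i,t}-\mu_i)^+ .
$$
We sum over $t$ and take expectations. By Lemma 3(a) and (3), the first term contributes at most
$$
16L^++8\sqrt T\sum_{i\in A_0}\bar y_i\le16L^++8L^-+8\sqrt T .
$$

In the second term, subtract $2/\sqrt{n_i}$ from each summand. By (3), the subtracted amounts total at most $4L^+$. Each sample size occurs at most once among the pulls of an arm, so Lemma 3(b) bounds the remainder by $\sum_{i:u_i\ge1}9\sqrt{u_i+1}\le13L^+$.

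By Lemma 3(c) and (4), the third term contributes at most $11\sum_{i\in A_0\setminus A^*}\varphi(\bar y_i)\le22L^-$.

Lemmas 1 and 2 now give $\mathbb E[R(T)]\le33L^++30L^-+8\sqrt T\le142\Psi_T$. ∎

### 3.3 The lower bound

**Theorem 2.** *For every action set and horizon, with $\gamma=\gamma(\mathcal A)$,*
$$
R_T^*(\mathcal A)\ge\frac{\Psi_T(\mathcal A)}{3360\,\gamma^2}.
$$
*If $\mathcal A$ is downward closed, or is the set of bases of a matroid, then also $R_T^{\rm ind}(\mathcal A)\ge\Psi_T(\mathcal A)/(13440\,\gamma^2)$.*

Fix $A_0$ attaining $\gamma(\mathcal A)$, and let $u$ and $y$ be the calibrated vectors. We use three kinds of hard instance. The first accounts for arms that are often selected and also often omitted.

**Lemma 4.** *We have $R_T^*\ge D\sqrt T/10$. For downward closed families and for matroid bases, $R_T^{\rm ind}\ge D\sqrt T/40$.*

The second hides good arms among those that are rarely selected.

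**Lemma 5.** $L^+\le96\gamma^2\max\{R_T^{\rm ind},D\sqrt T\}$.

The third hides bad arms among those that are rarely omitted.

**Lemma 6.** $L^-\le8\gamma\max\{R_T^{\rm ind},D\sqrt T\}$.

*Proof of Theorem 2.* By Lemmas 1, 2, 5 and 6,
$$
\Psi_T\le3L^++6L^-\le336\gamma^2\max\{R_T^{\rm ind},D\sqrt T\}.
$$
Both claims now follow from Lemma 4. ∎

### 3.4 Extension to adversarial rewards

**Theorem 3.** *For every action set and horizon, $R_T^{\rm adv}(\mathcal A)\le4\Psi_T(\mathcal A)$.*

The proof is nonconstructive. It combines minimax duality with the analysis of Thompson sampling (Russo and Van Roy 2016; Bubeck et al. 2015). It uses general potentials as in Lattimore and Szepesvári (2019), one coordinate at a time as in Bubeck and Sellke (2020).

Together with Theorem 2, it shows that adversarial rewards cost at most a factor $O(\gamma^2)$ more than stochastic rewards.

## 4 Applications

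A downward closed family is a *$p$-system* if, for every set $Y$, the maximal members contained in $Y$ have sizes within a factor $p$ of one another. Matroids are $1$-systems and matchings are $2$-systems. The common independent sets of $p$ matroids form a $p$-system.

**Lemma 7 (Yan 2011).** *If the downward closure of $\mathcal F$ is a $p$-system, then $\operatorname{gap}(\mathcal F)\le p+1$.*

For a $p$-system, take $A_0=\emptyset$. Then $\gamma\le p+1$, and $\Psi_T\le\Psi^+\le2\Psi_T$ by Lemma 1. Theorems 2 and 3 give the last row of Table 1.

### 4.1 Matroids

Let $r$ be the rank function of a matroid on $[m]$. Starting from $E_0=\emptyset$, choose $E_j\supsetneq E_{j-1}$ to minimize $k_j/m_j$, where
$$
k_j=r(E_j)-r(E_{j-1}),\qquad m_j=|E_j\setminus E_{j-1}|.
$$
Break ties in favor of the largest set, and stop when $E_J=[m]$. This is the principal partition (see Fujishige 1980).

**Theorem 4.** *Let $\mathcal A$ be the set of bases of a matroid with at least two bases. For every $T\ge1$,*
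$$
R_T^{\rm ind}(\mathcal A)\asymp R_T^*(\mathcal A)\asymp R_T^{\rm adv}(\mathcal A)\asymp\Psi_T(\mathcal A)=\sum_{j=1}^Jm_j\,\psi_T(k_j/m_j).
$$
*The same rate holds when rewards lie in $[0,1]$ and all independent sets are allowed. CalMOSS, run on the bases, attains this rate for stochastic rewards.*

Up to constants, the $j$-th term is the minimax regret of choosing $k_j$ out of $m_j$ arms.

As an example, consider spanning trees of a clique on $n$ vertices that shares one vertex with a cycle of length $n^2$. The two blocks are the clique and the cycle. For $T\ge n$, the minimax regret is $\Theta(n^{3/2}\sqrt T)$. Both top-$k$ formulas, evaluated at the $k$ and $m$ of this graph, give $\Theta(n^2\sqrt T)$.

### 4.2 Matchings

Matchings have different sizes, so rewards in $[0,1]$ need a separate argument.

**Theorem 5.** *Let $G$ be a simple graph, and let $A_0$ be any maximal matching. For the matchings of $G$ with rewards in $[0,1]$, the minimax regret is, up to universal constants,*
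$$
\Phi=\max_x\sum_{e\notin A_0}\min\{x_eT,\sqrt{x_eT}\},
$$
*where $x$ ranges over the convex hull of the matchings that use no edge of $A_0$.*

## 5 Conclusion and Future Work

The two regimes of the top-$k$ problem are the two ends of a single function $\psi_T$. Maximizing its sum over the action polytope gives the minimax regret, up to constants, whenever the correlation gap is bounded. Calibrating MOSS separately for each arm attains this rate.

Our bounds do not match when $\gamma$ is large, as it can be for paths in a general network. We have not determined the minimax regret there. Two other questions remain open here: general matroid intersections with nonnegative rewards, and a corresponding characterization for probabilistically triggered arms.

## A Technical Proofs

### A.1 Proofs for Section 3.2

**Proof of Lemma 1.** For the first inequality, use $\psi_T(x_i)\le\ell(x_i)$ outside $A_0$, and $\psi_T(x_i)\le h(1-x_i)$ inside $A_0$.

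For $z\in[0,1]$, concavity and monotonicity give
$$
\psi_T(z/2)\ge\min\{\ell(z)/2,\sqrt T/2\}=\ell(z)/2,
$$
and likewise $\psi_T(1-z/2)\ge h(z)/2$. Evaluating the objective of $\Psi_T$ at $(x+A_0)/2$, for $x\in\operatorname{conv}\mathcal A$, gives $\Psi^\pm\le2\Psi_T$. Evaluating it at the midpoint of two actions at distance $D$ gives $\Psi_T\ge D\psi_T(1/2)\ge D\sqrt T/2$. ∎

**Proof of Lemma 2.** The output $c$ of Spread is a sum of $N$ members of $\mathcal F$, so $c/N\in\operatorname{conv}\mathcal F$. The weights never increase during the run. Hence the weight collected in each step is at least the final weight of any $F\in\mathcal F$. Summing over the steps,
$$
N\sum_{i\in F}g(c_i+1)\le\sum_i\sum_{j=1}^{c_i}g(j).
$$
Now (3) follows from $\sum_{j\le u_i}j^{-1/2}\le2\sqrt{u_i}$. Inequality (4) follows because (2) gives, for $w_i\ge1$,
$$
\sum_{j\le w_i}\varphi(j/m)\le\varphi(y_i)\sum_{j\le w_i}\sqrt{w_i/j}\le2m\,h(y_i).
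$$

Since $u_i$ is an integer, $\sqrt{u_i}=\ell(u_i/T)$. Thus $L^+\le\Psi^+$, and $L^-\le\Psi^-$ is immediate.

For every $x_i\ge0$,
$$
\ell(x_i)\le\sqrt{u_i}+\frac{x_iT}{\sqrt{u_i+1}}.
$$
For $u_i=0$ this is $\ell(x_i)\le x_iT$. Otherwise it follows from $\sqrt a\le b/4+a/b$ with $b=\sqrt{u_i+1}$. Summing over $i$ and extending (3) to the convex hull gives $\Psi^+\le3L^+$.

Finally, let $z\in\operatorname{conv}\mathcal A^-$. Considering the cases $z_i\le\bar y_i$ and $z_i>\bar y_i$ shows that
$$
h(z_i)\le h(\bar y_i)+z_i\varphi(\bar y_i).
$$
Sum over the arms with $z_i>0$. The second terms total at most $2L^-$ by (4). The first terms fall into two groups.

- If $w_i\ge1$, then $h(\bar y_i)\le2h(y_i)$. These terms total at most $2L^-$.
- If $w_i=0$, then $h(\bar y_i)=\varphi(1/m)/m$. These terms total at most $\varphi(1/m)$. If any such term is present, some action omits that arm, so (4) gives $\varphi(1/m)\le2L^-$.

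Therefore $\Psi^-\le6L^-$. ∎

**Proof of Lemma 3.** Let $\hat\mu_s$ be the mean of the first $s$ observations.

(a) Let $z>0$. If $2^j\le s<2^{j+1}$ and $\mu-U_s>z$, then
$$
s(\mu-\hat\mu_s)\ge b_j:=2^jz+2\sqrt{2^j\ln^+(n/2^{j+1})}.
$$
By Hoeffding's maximal inequality, this happens for some $s$ in the block with probability at most
$$
e^{-b_j^2/2^{j+2}}\le\frac{2^{j+1}}n\,e^{-2^jz^2/4}\le\frac4n\int_{2^{j-1}}^{2^j}e^{-vz^2/4}\,dv .
$$
Summing over $j\ge0$ gives $\Pr(\zeta>z)\le\min\{1,16/(nz^2)\}$. Integrating over $z$ proves (a).

(b) If $n=1$, every term vanishes because $U_s-\mu\le2$. In general, the term $s=0$ is at most $2$, and the bonuses total at most
$$
2\int_0^n\sqrt{\ln(n/s)/s}\,ds=2\sqrt{2\pi n}. \tag{5}
$$
By Hoeffding's inequality,
$$
\sum_{s\ge1}\mathbb E(\hat\mu_s-\mu-2/\sqrt n)^+
\le\int_{2/\sqrt n}^\infty\sum_{s\ge1}e^{-sz^2/2}\,dz
\le\int_{2/\sqrt n}^\infty\frac2{z^2}\,dz=\sqrt n.
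$$
The three contributions total at most $9\sqrt n$.

(c) The sum is at most $2T$. We also have $\mathbb E|\hat\mu_s-\mu|\le s^{-1/2}$, and $\ln^+(n/s)\le\ln(T/s)+2\ln^+(1/y)$ for $s\le T$. Using (5) with $T$ in place of $n$, the sum is at most
$$
2+2\sqrt T+2\sqrt{2\pi T}+4\sqrt{2T\ln^+(1/y)}\le11\sqrt{T(1+\ln^+(1/y))}.
$$
The two bounds together prove (c). ∎

### A.2 Proofs for Section 3.3

Whenever the arms are independent below, their rewards take values in $\{-1,1\}$. We give each arm an i.i.d. sequence of rewards, and each pull reads its next entry.

Let $P_0$ and $P_1$ differ only in that the sequence of arm $i$ has mean $0$ under $P_0$ and mean $\pm\Delta$ under $P_1$. The likelihood ratio of its first $n$ entries has second moment $(1+\Delta^2)^n$ under $P_0$. Suppose an event $E$ depends on this sequence only through those entries. Then Cauchy–Schwarz gives
$$
P_1(E)\le\sqrt{e^{n\Delta^2}P_0(E)}. \tag{6}
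$$
The same second moment bounds the total variation distance between $T$ signs of mean $\Delta$ and $T$ signs of mean $-\Delta$ by $\sqrt{e^{T\Delta^2}-1}$.

Each proof fixes an arbitrary algorithm and bounds its average regret under a prior.

**Proof of Lemma 4.** Take $A,B\in\mathcal A$ with $|A\triangle B|=D$, and set $\Delta=1/(3\sqrt T)$. The total variation distance above is then at most $0.35$.

Let $X^{(t)}=\xi_t(A-B)$, where the $\xi_t$ are i.i.d. signs. Their mean is $\Delta$ or $-\Delta$, each with prior probability $1/2$. Over all actions $C$, the value $\langle C,A-B\rangle$ lies in an interval of length $D$, whose endpoints are attained by $B$ and $A$. Let $\alpha_t\in[0,1]$ be the relative position of $A_t$ in this interval. The average regret in round $t$ is
$$
\tfrac12\Delta D\,(1-\mathbb E_+\alpha_t+\mathbb E_-\alpha_t)\ge0.325\,\Delta D.
$$
Summing over $t$ proves the first claim.

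For independent arms, draw independent uniform signs $\sigma_i$ for $i\in A\triangle B$. Put $\sigma_i=0$ elsewhere, and let $\mu=\Delta\sigma$. The total variation bound gives $\mathbb E[\sigma_i\mathbf 1\{i\in A_t\}]\le0.175$. The player therefore earns at most $0.175\Delta D$ per round in expectation.

Assume $|A\setminus B|\ge D/2$, and consider
$$
C=(A\cap B)\cup\{i\in A\setminus B:\sigma_i=1\}.
$$
Its expected reward is at least $\Delta D/4$. If $\mathcal A$ is downward closed, then $C$ is an action. For matroid bases, extend $C$ to a base using elements of $B\setminus A$, chosen without looking at their signs. This leaves the expected reward unchanged. In both cases the regret is at least $0.075\Delta DT=D\sqrt T/40$. ∎

**Proof of Lemma 5.** Assume $L^+>0$. Set
$$
M=(24\gamma)^2,\qquad\theta=\frac1{4\gamma M},\qquad I=\{i:1\le u_i\le\theta T\},\qquad L_I=\sum_{i\in I}\sqrt{u_i}.
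$$
Since $\sum_iu_i\le DT$, we have $L^+-L_I\le D\sqrt{T/\theta}=48\gamma^{3/2}D\sqrt T$. This proves the lemma if $L_I<L^+/2$. So assume $L_I\ge L^+/2$.

*The prior.* Make each $i\in I$ good independently with probability $x_i=u_i/T\le\theta$. A good arm has mean $\Delta_i=1/\sqrt{Mu_i}$. All other arms have mean zero. Put
$$
W=T\sum_{i\in I}x_i\Delta_i=\frac{L_I}{\sqrt M},\qquad \pi_i=\frac{Tx_i\Delta_i}{W}=\frac{\sqrt{u_i}}{L_I}.
$$
Apply (1) to $\mathcal A^+$ and $u/T$, with weights $\Delta_i$ on $I$ and zero elsewhere. The best action earns at least $W/\gamma$ in expectation over $T$ rounds.

*The player's reward.* Let $N_i$ be the total number of pulls of arm $i$, and let $q_i=\Pr(N_i>Mu_i\mid i\text{ not good})$. Since $x_i\le1/2$, Markov's inequality gives $q_i\le2\mathbb EN_i/(Mu_i)$. By (3) and $u_i+1\le2u_i$,
$$
\sum_{i\in I}\pi_iq_i\le\frac2{ML_I}\s\um_{i\in I}\frac{\mathbb EN_i}{\sqrt{u_i}}\le\frac{4\sqrt2\,L^+}{ML_I}\le\frac{12}M.
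$$
The event $\{N_i>Mu_i\}$ depends on the rewards of arm $i$ only through its first $\lfloor Mu_i\rfloor$ entries. The other arms are independent of whether $i$ is good. Thus (6) gives
$$
\mathbb E[N_i\mid i\text{ good}]\le Mu_i+T\sqrt{eq_i}.
$$
By Jensen's inequality, the player's expected total reward is
$$
\sum_{i\in I}x_i\Delta_i\,\mathbb E[N_i\mid i\text{ good}]
\le W\Big(M\theta+\sum_{i\in I}\pi_i\sqrt{eq_i}\Big)
\le W\Big(\frac1{4\gamma}+\sqrt{\frac{12e}M}\Big)\le\frac W{2\gamma}.
$$
Hence $R_T^{\rm ind}\ge W/(2\gamma)=L_I/(48\gamma^2)\ge L^+/(96\gamma^2)$. ∎

**Proof of Lemma 6.** Assume $L^->0$. Set
$$
\theta=(8\gamma)^{-3},\qquad I=\{i:0<y_i\le\theta\},\qquad L_I=\sum_{i\in I}h(y_i).
$$
Since $\sum_iy_i\le D$,
$$
L^--L_I\le D\sqrt{T(1+3\ln(8\gamma))}\le3\gamma D\sqrt T.
$$
This proves the lemma if $L_I<L^-/2$. So assume $L_I\ge L^-/2$.

*The prior.* Make each $i\in I$ bad independently with probability $y_i$. A bad arm has mean $-\Delta_i$, where $\Delta_i=\varphi(y_i)/(2T)\le1/2$. All other arms have mean zero.

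Up to a term common to all actions, the mean reward of an action equals its *saving*: the sum of $\Delta_i$ over the bad arms it omits. Put $W=T\sum_{i\in I}y_i\Delta_i=L_I/2$. By (1) applied to $\mathcal A^-$ and $y$, the best action saves at least $W/\gamma$ in expectation over $T$ rounds.

*The player's saving.* Fix $t$, and let $q_i=\Pr(i\notin A_t\mid i\text{ not bad})\le2\Pr(i\notin A_t)$. For $i\in I$ we have $\bar y_i\le2y_i$, so (2) gives $\varphi(y_i)\le\sqrt2\,\varphi(\bar y_i)$. By (4),
$$
\sum_{i\in I}\Delta_iq_i\le\frac1T\,\mathbb E\sum_{i\in I\setminus A_t}\varphi(y_i)\le\frac{2\sqrt2\,L^-}T\le\frac{12W}T.
$$
Also $e^{T\Delta_i^2}\le(e/y_i)^{1/4}$. By (6) with $n=T$ and Cauchy–Schwarz, the player's expected saving in round $t$ is at most
$$
\sum_{i\in I}y_i\Delta_i\sqrt{(e/y_i)^{1/4}q_i}
\le\sqrt{\frac{12W}T}\sqrt{\frac{e^{1/4}\theta^{3/4}W}T}
\le\frac{4\theta^{3/8}W}T\le\frac W{2\gamma T}.
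$$
Summing over $t$ gives $R_T^{\rm ind}\ge W/(2\gamma)\ge L^-/(8\gamma)$. ∎

### A.3 Proof for Section 3.4

**Proof of Theorem 3.** The player can independently round each observation to a sign with the same mean. Such rounding preserves its expected reward and cannot decrease the expected benchmark. It therefore suffices to treat rewards in $\{-1,1\}$.

The game is now finite. By the minimax theorem, it suffices to bound the Bayesian regret under an arbitrary prior on reward sequences. Let $A^*$ be a best action in hindsight, and let $\mathcal H_t$ be the history before round $t$. Draw $A_t$ from the conditional law of $A^*$ given $\mathcal H_t$. Write $\mathbb E_t$ for expectation given $\mathcal H_t$.

Fix an arm $i$, and put
$$
x_t=\Pr(i\in A^*\mid\mathcal H_t),\qquad x'_t=\Pr(i\in A^*\mid\mathcal H_t,X_i^{(t)}),\qquad y_t=1-x_t,\qquad y_t'=1-x_t'.
$$
The conditional contribution of this arm to the regret in round $t$ is
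$$
\mathbb E_t[(x'_t-x_t)X_i^{(t)}]\le d_t:=\mathbb E_t|x'_t-x_t|\le2\min\{x_t,y_t\}.
$$
Since $x_t$ is a martingale,
$$
\mathbb E\sum_td_t\le2T\min\{x_1,y_1\}. \tag{7}
$$
By Cauchy–Schwarz, for either choice $z=x$ or $z=y$,
$$
d_t^2\le4z_t\,\mathbb E_t\big(\sqrt{z'_t}-\sqrt{z_t}\big)^2. \tag{8}
$$

Consider the nonnegative concave functions $F_1(x)=\sqrt x-x$ and $F_2(x)=-(1-x)\ln(1-x)$. Let $\delta_{j,t}=F_j(x_t)-\mathbb E_tF_j(x_{t+1})\ge0$. Telescoping gives $\mathbb E\sum_t\delta_{j,t}\le F_j(x_1)$.

Given $\mathcal H_t$, arm $i$ is observed with probability $x_t$, independently of the reward sequence. Jensen's inequality therefore gives
$$
\delta_{j,t}\ge x_t\big(F_j(x_t)-\mathbb E_tF_j(x'_t)\big).
$$
Using $\mathbb E_tx'_t=x_t$ and $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$, we obtain
$$
\delta_{1,t}\ge\tfrac12\sqrt{x_t}\,\mathbb E_t\big(\sqrt{x'_t}-\sqrt{x_t}\big)^2,\qquad
\delta_{2,t}\ge x_t\,\mathbb E_t\big(\sqrt{y'_t}-\sqrt{y_t}\big)^2.
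$$
By (8), $d_t^2\le8\sqrt{x_t}\,\delta_{1,t}$. Since $\mathbb E\sqrt{x_t}\le\sqrt{x_1}$, Cauchy–Schwarz yields
$$
\mathbb E\sum_td_t\le\sqrt{8x_1T}. \tag{9}
$$
If $x_t\ge1/2$, then $d_t^2\le8y_t\delta_{2,t}$. If $x_t<1/2$, then $d_t^2\le8\sqrt{x_t}\,\delta_{1,t}\le12y_t\delta_{1,t}$. Since $F_1(x_1)\le y_1$,
$$
\mathbb E\sum_td_t\le\sqrt{12Ty_1\big(F_1(x_1)+F_2(x_1)\big)}\le y_1\sqrt{12T\ln(e/y_1)}. \tag{10}
$$
By (7), (9) and (10), arm $i$ contributes at most $4\psi_T(\Pr(i\in A^*))$. The vector of these probabilities belongs to $\operatorname{conv}\mathcal A$. Summing over the arms proves the theorem. ∎

### A.4 Proofs for Section 4

**Proof of Lemma 7.** We include the argument for completeness. Order the arms by decreasing weight $a_i$. Run the greedy algorithm on $S(x)$ in the downward closure of $\mathcal F$, and call the result $G$.

Say that $i$ is *blocked* if it cannot be added to the earlier elements of $G$. This event is independent of whether $i\in S(x)$. Hence
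$$
\mathbb E\langle G,a\rangle=\sum_ia_ix_i\Pr(i\text{ not blocked}).
$$
For $F\in\mathcal F$, let $F'$ be its blocked elements. For every $j$, the set $G\cap[j]$ is a maximal feasible subset of $(G\cup F')\cap[j]$. Thus $|F'\cap[j]|\le p|G\cap[j]|$, and summation by parts gives $\langle F',a\rangle\le p\langle G,a\rangle$.

Average over a random $F$ with mean $x$, independent of $S(x)$, to get
$$
\sum_ia_ix_i\Pr(i\text{ blocked})\le p\,\mathbb E\langle G,a\rangle.
$$
Adding the two displays proves (1) with $\gamma=p+1$. ∎

**Proof of Theorem 4.** The downward closure of $\mathcal A^+$ is the matroid restricted to $[m]\setminus A_0$. That of $\mathcal A^-$ is the dual matroid restricted to $A_0$. Lemma 7 gives $\gamma\le2$. The comparisons and the claim about CalMOSS now follow from Theorems 1–3.

We evaluate $\Psi_T$ following Fujishige (1980). By Edmonds (1971), the convex hull of the bases consists of the vectors $z\ge0$ with $\langle z,E\rangle\le r(E)$ for all $E$, and with equality for the ground set.

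Let $x^\circ_i=k_j/m_j$ on $E_j\setminus E_{j-1}$. Restrict the matroid to $E_j$ and contract $E_{j-1}$. By the choice of $E_j$, every set $F$ in this minor has rank at least $|F|k_j/m_j$. The constant vector $k_j/m_j$ therefore lies in its base polytope. A union of one base from each minor is a base of the original matroid, so $x^\circ\in\operatorname{conv}\mathcal A$.

The ratios $k_j/m_j$ are nondecreasing, since otherwise $E_{j+1}$ would have been a better choice at step $j$. The function $\psi_T$ is concave and $T$-Lipschitz, so it has supergradients $g_1\ge\dots\ge g_J$ at these ratios. For $z\in\operatorname{conv}\mathcal A$, summation by parts gives
$$
\sum_i\big(\psi_T(z_i)-\psi_T(x_i^\circ)\big)
\le\sum_{j<J}(g_j-g_{j+1})\big(\langle z,E_j\rangle-r(E_j)\big)\le0.
$$
Thus $x^\circ$ attains $\Psi_T$.

With rewards in $[0,1]$, extending an independent set to a base loses neither reward nor feedback. That problem therefore reduces to the problem on bases, which all have the same size. ∎

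**Proof of Theorem 5.** If every edge belongs to $A_0$, then both the regret and $\Phi$ are zero. Assume otherwise.

*Upper bound.* Some optimal matching is maximal, so let $\mathcal A$ be the family of maximal matchings. Clearly $\Psi^+\le\Phi$.

If $A\in\mathcal A$ omits $f\in A_0$, then $f$ meets an edge of $A\setminus A_0$. Hence every $z\in\operatorname{conv}\mathcal A$ satisfies
$$
1-z_f\le\sum_{e\notin A_0:\ e\text{ meets }f}z_e.
$$
We have $h\le\ell$ on $[0,1]$, and $\ell$ is nondecreasing and subadditive on $[0,\infty)$. Each edge meets at most two edges of $A_0$. It follows that $\Psi^-\le2\Phi$. Lemma 1 and Theorem 3 bound the minimax regret by $12\Phi$.

*Lower bound.* Make each edge of $A_0$ *active* independently with probability $1/2$. Choose a uniformly random endpoint of each active edge as its *owner*. Keep an edge outside $A_0$ if one endpoint is an owner and the other belongs to no active edge.

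Since $A_0$ is maximal and $G$ is simple, each edge outside $A_0$ is kept with probability at least $1/8$. We can therefore fix an outcome for which the family $\mathcal B$ of matchings of kept edges satisfies
$$
\max_{x\in\operatorname{conv}\mathcal B}\sum_e\ell(x_e)\ge\Phi/8.
$$
The family $\mathcal B$ is a $2$-system. Lemmas 1 and 7 and Theorem 2 give $R_T^{\rm ind}(\mathcal B)=\Omega(\Phi)$ for rewards in $[-1,1]$.

Given such rewards $X$ with mean $\mu$, define rewards on $G$ as follows. A kept edge $e$ pays $(1+X_e)/2$, an active edge pays $1/2$, and every other edge pays zero.

Let $q$ be the number of owners. Every kept or active edge contains exactly one owner. A matching whose kept edges form $B$ therefore has mean reward at most $q/2+\langle B,\mu\rangle/2$. For every $B\in\mathcal B$, this value is attained by adding the active edges of the unmatched owners. These edges can be added because their other endpoints belong to no kept edge.

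An algorithm for $G$ thus simulates an algorithm for $\mathcal B$ with at most twice its regret. The minimax regret on $G$ is at least $R_T^{\rm ind}(\mathcal B)/2=\Omega(\Phi)$. ∎
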